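# Cold-Start Complexity of Adaptive Importance Sampling for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the stochastic approximation scheme of Ahamed, Borkar and Juneja (2006) for the probability that a finite Markov chain hits a rare set before an attractor set, with all initial estimates equal to one. If the constant step-size is below an explicit threshold determined by the chain, the estimates are decreasing upper bounds on every sample path. We deduce a finite-time bound on the relative error, and show that the scheme yields exact samples of the chain conditioned on the rare event. For total population overflow at level $N$ in a stable $k$-station Jackson network, the threshold is bounded below uniformly in $N$, and order $N^{k+1}$ transitions are necessary and sufficient for a fixed relative error. We also describe the search that precedes the first visit to the rare set, for the low-memory form of the scheme on reversible single-well chains with polynomially small step-sizes. At that visit the estimate is, up to polynomial factors, the square root of the true probability.

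## 1 Introduction

In this paper we ask how many transitions the Adaptive Stochastic Approximation (ASA) algorithm of Ahamed, Borkar and Juneja (2006), henceforth ABJ, needs when it is told nothing about where the rare set lies. We call this the 'cold start' problem.

The ASA algorithm simulates a Markov chain under a change of measure that it revises after every transition. In one experiment of ABJ, it starts from the original measure and a constant guess, and finds an overflow probability of $2.19\times10^{-159}$ using $6\times10^{8}$ transitions. Two competing adaptive schemes, started from the original measure, already fail at about $10^{-11}$. The theorems of ABJ do not explain this, since they are asymptotic and rest on lower bounds for visit frequencies that may be exponentially small. Indeed, ABJ see no transparent way to relate the number of transitions to the size of the problem.

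We give such a relation. Let $\alpha$ be the probability of interest, $J_n(o)$ its estimate after $n$ transitions, $d$ the number of interior states and $J^*(x)$ the probability of the rare event from state $x$. Let $\kappa$ be, roughly, the least probability of making a given transition and later undoing it. Suppose that the termination time $\tau$ of the *original* chain has $E_oe^{\gamma\tau}=M<\infty$. For initial estimates equal to one and step-size $a\le\kappa/(1+\kappa)$, we prove that $J_n(o)$ decreases to $\alpha$ and

$$E\sum_{n\ge0}\Big(1-\frac{\alpha}{J_n(o)}\Big)\le\frac{1}{a\kappa\gamma}\Big(\sum_x\log\frac1{J^*(x)}+d\log\frac M\alpha\Big).$$

For Jackson networks the parameters $\kappa,\gamma,M$ are controlled uniformly in the overflow level, and we prove a lower bound of matching order.

The key difference from the usual analysis is that we do not average out the noise. The update is random and uses outdated transition probabilities. Nevertheless, its normalization step preserves a family of inequalities on every sample path. These make the algorithm an adaptive rejection sampler in which the acceptance coins are never tossed. If they are tossed, the accepted paths are exact conditional samples, and on average at most $d/(a\kappa)$ paths are rejected in the entire infinite run.

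We also ask what the algorithm learns before it has seen the rare set. We answer this for its low-memory form, on reversible single-well chains and with polynomially small step-sizes. On the explored region the estimates follow the inverse square root of the reversible measure, and the rare set is found when the estimate of $\alpha$ has fallen to about $\sqrt\alpha$.

Section 2 sets up notation, reviews related work and states the algorithm. Section 3 proves the main results. Section 4 discusses the step-size restriction and determines which states an exact sampler has to examine. Section 5 treats queueing networks, and Section 6 concludes.

## 2 Background and the Algorithm

### 2.1 Notation

Let $(X_n)$ be a Markov chain with transition matrix $P=(p_{xy})$ on a finite set, partitioned into interior states $I$, an attractor set $A$ and a rare set $R$. Put $d=|I|$ and let $\tau$ be the hitting time of $A\cup R$. The symbols $P_x,E_x$ refer to this chain, while $\Pr,E$ refer to the algorithm. Fix $o\in I$ and set

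$$J^*(x)=P_x(X_\tau\in R),\qquad \alpha=J^*(o),\qquad \nu(x)=P_o(\text{hit }x\text{ before }A\cup R).$$

We assume that $p_{xx}=0$, $J^*(x)>0$ and $\nu(x)>0$ for $x\in I$. Whenever $\alpha>0$, this can be arranged without changing $\alpha$.

Every value function is extended by $1$ on $R$ and by $0$ on $A$. An *edge* is a pair $(x,y)$ with $x\in I$, $y\in I\cup R$ and $p_{xy}>0$. Define

$$\kappa=\min_{\text{edges }(x,y)}p_{xy}\,P_y(\text{hit }\{x\}\cup R\text{ before }A)>0,\qquad \Lambda=\sum_{x\in I}\log\frac1{J^*(x)}.$$

Finally, fix any $\gamma>0$ such that $M=E_oe^{\gamma\tau}$ is finite.

### 2.2 Existing results

Kollman et al. (1999), Baggerly et al. (2000) and Meester (2018) prove exponential convergence for schemes that update after a batch of complete paths. They require a sufficiently large batch and do not give a size polynomial in $\log(1/\alpha)$. Cheng and Weare (2024) obtain polynomial bounds on the relative asymptotic variance of least-squares temporal difference estimates, using connectivity parameters similar in spirit to $\kappa$. Their trajectories start from a distribution that covers the state space, so the rare set need not be searched for. For Jackson networks there are specialized methods (Dupuis and Wang 2009, Blanchet 2013). The latter needs only $O(N)$ work and is much faster than ASA, but it uses the product form of the model.

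Several of our tools have precedents:

- Charging the work of a search to the decrease of optimistic value estimates comes from real-time search and dynamic programming (Korf 1990, Barto et al. 1995, Efroni et al. 2019). There, monotonicity follows from the use of full Bellman updates. The ASA update uses one sampled transition.
- Adaptive rejection sampling is due to Gilks and Wild (1992). Parys et al. (2026) use it on a tree of path prefixes and prove exactness and increasing acceptance rates.
- The filling of a potential well that appears in Theorem 3 is familiar from metadynamics (Laio and Parrinello 2002). Fort et al. (2014) quantify a related effect for the Wang–Landau algorithm on three states.

### 2.3 The algorithm

Start with $x_0=o$, $J_0=1$ on $I$, and $q_0(x,y)=p_{xy}/\sum_{z\notin A}p_{xz}$ on edges. The initial measure is thus the original one with the transitions into $A$ suppressed.

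At transition $n$, draw $y_n$ from $q_n(x_n,\cdot)$. Writing $x=x_n$ and $y=y_n$, set

$$J_{n+1}(x)=(1-a)J_n(x)+aJ_n(y)\frac{p_{xy}}{q_n(x,y)},\tag{1}$$

and leave the other values unchanged. Let $x_{n+1}=y_n$ if $y_n\in I$, and $x_{n+1}=o$ if $y_n\in R$. We treat two ways of maintaining $q_n$, both described by ABJ.

- *Stored form.* Put $\tilde q=p_{xy}J_n(y)/J_{n+1}(x)$ and $Z=1-q_n(x,y)+\tilde q$. Change only row $x$, by
$$q_{n+1}(x,y)=\tilde q/Z,\qquad q_{n+1}(x,z)=q_n(x,z)/Z\quad(z\ne y).\tag{2}$$
This is the main algorithm of ABJ, with the normalization given by the implementation formulas in their Section 2.3. They also impose a floor $\delta$ on $\tilde q$. We will see that a floor $\delta\le\kappa$ is never active.
- *Low-memory form.* Use $q_n(x,y)=p_{xy}J_n(y)/PJ_n(x)$, where $PJ(x)=\sum_zp_{xz}J(z)$. This is the variant in Section 5.1.4 of ABJ. It is closely related to Z-learning (Todorov 2009).

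We call $a>0$ *admissible* if $a\le\kappa/(1+\kappa)$ in the stored form, or $a\le1/2$ in the low-memory form. In both cases $-\log(1-a)\le2a$.

Let $t_0=0$, and let $t_i$ be the number of transitions up to and including the $i$-th entrance into $R$. *Cycle* $i\ge0$ consists of the transitions $t_i\le n<t_{i+1}$. We write $\mathcal F_n$ for the history before $y_n$ is drawn.

## 3 Convergence Analysis

For each edge define

$$\rho_n(x,y)=\frac{p_{xy}J_n(y)}{q_n(x,y)J_n(x)}.$$

Put $\rho_n=\rho_n(x_n,y_n)$ and $s_n=1-a+a\rho_n$, so that (1) reads $J_{n+1}(x_n)=s_nJ_n(x_n)$. All our results rest on the following pathwise fact.

**Lemma 1** For admissible $a$, on every sample path, for every $n$ and every edge $(x,y)$,

$$\kappa\le\rho_n(x,y)\le1,\qquad q_n(x,y)\ge\kappa,\qquad p_{xy}J_n(y)\ge\kappa J_n(x).\tag{3}$$

Moreover, $PJ_n\le J_n$ and $J^*\le J_{n+1}\le J_n\le1$ on $I$.

**Proof** We show by induction that $0<J_n\le1$ on $I$ and $\rho_n(\cdot,\cdot)\le1$. This holds at $n=0$, since $\rho_0(x,y)=\sum_{z\notin A}p_{xz}$.

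Suppose that it holds at $n$. Averaging $\rho_n(x,\cdot)$ under $q_n(x,\cdot)$ gives $PJ_n\le J_n$. Hence $J_n(X_{j\wedge\tau})$, $j\ge0$, is a supermartingale. Stopping it at $\tau$ gives $J_n\ge J^*$. Stopping it on $\{x\}\cup A\cup R$ and using $J_n(x)\le1$ gives

$$J_n(y)\ge P_y(\text{hit }\{x\}\cup R\text{ before }A)\,J_n(x).$$

Therefore $q_n(x,y)\rho_n(x,y)\ge\kappa$. Both factors are at most one, so (3) holds at $n$. Also $0<s_n\le1$, so $0<J_{n+1}\le J_n$ on $I$.

In the low-memory form, $\rho_n(x,y)=PJ_n(x)/J_n(x)$. The update leaves $J_{n+1}\ge PJ_n\ge PJ_{n+1}$, which closes the induction.

In the stored form, write $x,y,q,\rho,s$ for $x_n,y_n,q_n(x_n,y_n),\rho_n,s_n$. Then $\tilde q=q\rho/s\ge\kappa$. Since $s-\rho=(1-a)(1-\rho)$,

$$1-Z=\frac{q(1-a)(1-\rho)}{s}\ge\kappa(1-a)(1-\rho)\ge a(1-\rho)=1-s.\tag{4}$$

Thus $Z\le s\le1$. By (2),

$$\rho_{n+1}(x,y)=Z,\qquad \rho_{n+1}(x,z)=\rho_n(x,z)\,Z/s\quad(z\ne y).$$

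The ratios of edges entering $x$ are multiplied by $s$, and the remaining ratios do not change. So all ratios stay at most one. □

Lowering $J_n(x)$ raises the ratios of the transitions that were not sampled. Inequality (4) says that the normalization at least compensates for this.

We now bound the work. Let $\varepsilon_n=1-\alpha/J_n(o)$, which is nonnegative and nonincreasing.

**Theorem 1** For admissible $a$ and every $K\ge1$,

$$Et_K\le\frac1\gamma\Big(K\log\frac M\alpha+\frac{\Lambda}{a\kappa}\Big),\tag{5}$$

$$E\sum_{i\ge0}\varepsilon_{t_i}\le\frac d{a\kappa},\tag{6}$$

$$E\sum_{n\ge0}\varepsilon_n\le\frac{\Lambda+d\log(M/\alpha)}{a\kappa\gamma}.\tag{7}$$

Conversely, on every sample path and for every $n$,

$$n\ge\frac1{2a}\sum_{x\in I}\log^+\frac{\nu(x)}{J_n(o)}.\tag{8}$$

**Proof** For any function $f$ on $I\cup R$, the definition of $\rho_n$ gives

$$E\Big[\rho_n\frac{f(y_n)}{J_n(y_n)}\,\Big|\,\mathcal F_n\Big]=\frac1{J_n(x_n)}\sum_{y\notin A}p_{x_ny}f(y).\tag{9}$$

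There are no self-transitions, so within a cycle

$$J_n(y_n)=J_{n+1}(x_{n+1}).\tag{10}$$

*Length of a cycle.* Let $B_i=-\sum_{t_i\le n<t_{i+1}}\log\rho_n\ge0$. By (3),

$$-\log\rho_n\le\frac{1-\rho_n}\kappa\le\frac{-\log s_n}{a\kappa}.$$

Now $-\log s_n$ is the increment of $\sum_x\log(1/J_n(x))$, a sum that starts at zero and never exceeds $\Lambda$. Hence, on every path,

$$\sum_iB_i\le\Lambda/(a\kappa).\tag{11}$$

Let $V(x)=E_xe^{\gamma\tau}$. This is finite because $\nu(x)>0$. It satisfies $V\ge1$, and $PV=e^{-\gamma}V$ on $I$. Apply (9) with $f=V$, followed by Jensen's inequality:

$$E\Big[\log\rho_n+\log\frac{V(y_n)}{J_n(y_n)}\,\Big|\,\mathcal F_n\Big]\le\log\frac{V(x_n)}{J_n(x_n)}-\gamma .$$

Sum this over $t_i\le n<\min(t_{i+1},t_i+j)$. The terms $\log(V/J)$ are nonnegative and telescope by (10). The first of them is at most $\log(M/\alpha)$. Letting $j\to\infty$ yields

$$\gamma\,E[t_{i+1}-t_i\mid\mathcal F_{t_i}]\le\log(M/\alpha)+E[B_i\mid\mathcal F_{t_i}].\tag{12}$$

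Inductively, every cycle ends a.s., and (11) and (12) give (5).

*Error per cycle.* Let

$$u_n=\frac{J^*(x_n)}{J_n(x_n)},\qquad u_n'=\frac{J^*(y_n)}{J_n(y_n)},\qquad U_n=\sum_{x\in I}\frac{J^*(x)}{J_n(x)}\in[0,d].$$

By (9) with $f=J^*$, we have $E[\rho_nu_n'\mid\mathcal F_n]=u_n$. From $p_{xy}J^*(y)\le J^*(x)$ and (3), we have $u_n'\le u_n/\kappa$. Also $U_{n+1}-U_n=u_n(1/s_n-1)\ge a(1-\rho_n)u_n$. Therefore

$$E[u_n'-u_n\mid\mathcal F_n]=E[(1-\rho_n)u_n'\mid\mathcal F_n]\le\frac1{a\kappa}E[U_{n+1}-U_n\mid\mathcal F_n].$$

Sum over $n<t_K$ and take expectations. This is permitted because the terms are bounded and $Et_K<\infty$. By (10), the sum of $u_n'-u_n$ over cycle $i$ is $1-\alpha/J_{t_i}(o)=\varepsilon_{t_i}$. Letting $K\to\infty$ gives (6).

*Error per transition.* Throughout cycle $i$ we have $\varepsilon_n\le\varepsilon_{t_i}\le1$. Multiply (12) by $\varepsilon_{t_i}$, sum over $i$, and use (6) and (11). This gives (7).

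*Lower bound.* Optional stopping, as in Lemma 1, gives $J_n(o)\ge\nu(x)J_n(x)$. Hence $\log(1/J_n(x))\ge\log^+(\nu(x)/J_n(o))$. One transition increases $\sum_x\log(1/J_n(x))$ by at most $2a$, and (8) follows. □

In particular $J_n(o)\downarrow\alpha$ a.s., and $E\varepsilon_n$ is at most the right side of (7) divided by $n+1$.

Since $\rho_n\le1$, we may toss a coin after transition $n$ that shows heads with probability $\rho_n$. The coins do not affect the run. Call a cycle *accepted* if all its coins show heads.

**Theorem 2** For admissible $a$, the accepted cycles are independent, and each has the law of $(X_0,\dots,X_\tau)$ given $X_0=o$ and $X_\tau\in R$. The expected total number of rejected cycles is at most $d/(a\kappa)$.

**Proof** We have $q_n(x_n,y_n)\rho_n=p_{x_ny_n}J_n(y_n)/J_n(x_n)$. Condition on the history up to $t_i$. By (10), the probability that cycle $i$ begins with a given path $\omega=(o,z_1,\dots,z_j)$ and shows $j$ heads is

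$$P_o(\omega)\,\frac{J_{t_i+j}(z_j)}{J_{t_i}(o)},\tag{13}$$

where the numerator is determined by the history and $\omega$. For $z_j\in R$ this equals $P_o(\omega)/J_{t_i}(o)$.

So the cycle is accepted with probability $\alpha/J_{t_i}(o)=1-\varepsilon_{t_i}$. Given acceptance, it has the stated law whatever the history. This proves the first claim, and (6) gives the second. □

Our next result describes the estimates up to the time $t_1$ of the first visit to $R$.

**Theorem 3** Consider the low-memory form with $a=G^{-23}$, where $G\ge2$. Assume that:

1. $m(x)p_{xy}=m(y)p_{yx}$ for $x,y\in I$, where $m>0$ and $m(o)=1$;
2. $d$, $\Lambda$, $1/\kappa$, $1/\gamma$ and $M$ are at most $G$;
3. each $x\in I$ is joined to $o$ by a path in $I$ on which $m\ge m(x)/G$;
4. from each interior state with a transition into $A$, the chain hits $o$ before $A\cup R$ with probability at least $1/G$.

Then, with probability at least $1-C/G$ for an absolute constant $C$,

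$$G^{-5}\le\frac{J_n(x)}{\min\{1,\ J_n(o)/\sqrt{m(x)}\}}\le G^{5}\qquad\text{for all }n\le t_1,\ x\in I,\tag{14}$$

and

$$G^{-3}\sqrt\alpha\le J_{t_1}(o)\le G^{28}\sqrt\alpha.\tag{15}$$

The case of interest has $G$ polynomial in $\log(1/\alpha)$. We have not optimized the exponents.

**Proof** We may assume that $G$ exceeds any absolute constant. By (5), $Et_1=O(G^{26})$. So $t_1\le n_*:=G^{27}$ except with probability $O(1/G)$.

Put $\psi_n(x)=m(x)J_n(x)^2$ and $H_n=\max_x\psi_n(x)$. Both are nonincreasing in $n$, and $H_0\le G$ by assumption 3. One transition lowers $\log\psi_n(x_n)$ by at most $4a$.

Let $b$ be the largest value of $m$ among states with an edge into $R$. Across an edge in $I$, $m$ changes by a factor of at most $1/\kappa$. Hence $G^{-d}\le b\le G$.

*Step 1: freezing the measure.* Let $w=\lceil G^{11}\rceil$ and fix a time $r<t_1$. For $r\le n\le r+w$ we have $q_n\le e^{2aw}q_r$. So any path of at most $w$ steps, stopped at $R$, has probability at most $e^{2aw^2}\le2$ times its probability under the *frozen chain* with transition matrix $q_r$.

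The frozen chain is the random walk, absorbed in $R$, with conductances $c(x,y)=m(x)p_{xy}J_r(x)J_r(y)$. With $c(x)=\sum_yc(x,y)$, Lemma 1 gives, on every edge,

$$\kappa\psi_r(x)\le c(x,y)\le c(x)\le\psi_r(x).\tag{16}$$

We use two standard facts about such walks (Lyons and Peres 2016, Chapter 2).

(a) From any initial state, the expected number of visits to $x$ before hitting a set $\Delta\supseteq R$ is at most $c(x)$ times the sum of the resistances along any path from $x$ to $\Delta$.

(b) Starting from $z\in I$, the probability of being at $x\in I$ at any given time is at most $c(x)/c(z)$.

*Step 2: little time is spent where $\psi$ is small.* A *level* is a number $h\in\{b,eb,e^2b,\dots\}$. At time $n$, call it

- *open* if $h=b$ or $H_n\ge G^9h$;
- *intact* if $\psi_n(x)\ge e^{-1}\min\{h,m(x)\}$ for all $x\in I$.

Each property, if true at time $n$, is true at all earlier times. Only $O(G^2)$ levels are ever open.

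Suppose that $h$ is open and intact at time $r$. Call $x\in I$ *low* if $\psi_r(x)\le2h$. If $h=b$, choose $z$ with $m(z)=b$ and an edge into $R$, and put $\Delta=R$. Otherwise choose $z$ with $\psi_r(z)=H_r$, and put $\Delta=R\cup\{z\}$. In both cases $m(z)\ge h$.

A low state $x$ has $\psi_r(x)\le2\min\{h,m(x)\}$. By assumption 3, it is joined to $z$ through $o$ by a path on which $m\ge\min\{h,m(x)\}/G$. Since $h$ is intact, $\psi_r\ge\psi_r(x)/(2eG)$ on this path. Erase loops, and append the edge into $R$ if $h=b$. The result has at most $d$ edges, each of conductance at least $\psi_r(x)/(2eG^2)$ by (16). Summing (a) over low states, the frozen chain satisfies, from any start,

$$E[\text{number of visits to low states before hitting }\Delta]\le2eG^4.\tag{17}$$

If $h\ne b$, then by (b) each step after reaching $z$ is at a low state with probability at most $2dh/(\kappa G^9h)\le2G^{-7}$. By Step 1, the algorithm therefore makes $O(G^4)$ expected visits to low states in the window $r\le n<\min(r+w,t_1)$.

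*Step 3: open levels stay intact.* Cover $[0,n_*]$ by $O(G^{16})$ consecutive windows of length $w$. Let $Y_h$ count the visits just described, over those windows at whose start $h$ is open and intact. Then $EY_h=O(G^{20})$.

Suppose that $h$ first fails to be intact at a time $n'\le\min(t_1,n_*)$ at which it is still open. Then some $\log\psi(x)$ has fallen more than one unit below $\log\min\{h,m(x)\}$. This takes at least $1/(4a)$ transitions $n<n'$ with $x_n=x$ and $\psi_{n+1}(x)<h$. At the start of the window containing any such $n$, we had $\psi(x)\le e^{4aw}h\le2h$. Hence $Y_h\ge G^{23}/4$, an event of probability $O(G^{-3})$.

Summing over levels, we find that with probability $1-O(1/G)$ every level that is open at a time $n\le t_1$ is also intact then.

*Step 4: the profile.* On this event, let $h$ be the highest level open at time $n\le t_1$. Then $h>H_n/(eG^9)$, so

$$e^{-1}\min\{H_n/(eG^9),\,m(x)\}\le\psi_n(x)\le\min\{H_n,m(x)\}.$$

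Taking $x=o$ gives $\psi_n(o)\le H_n\le e^2G^9\psi_n(o)$. Thus $\psi_n(x)$ is within a factor $e^2G^9$ of $\min\{\psi_n(o),m(x)\}$. Dividing by $m(x)$ and taking square roots gives (14). Since level $b$ is always open, we also have

$$J_{t_1}(o)^2\ge e^{-1}\min\{b,1\}\ge b/(eG).\tag{18}$$

*Step 5: the rare set is not hit early.* Let $h$ be the level in $[G^{41}b,eG^{41}b)$, and suppose that it is open and intact at $r<t_1$. By (17), Markov's inequality and the Markov property, the frozen chain stays in low states for $w$ steps with probability $\exp(-\Omega(G^7))$. From a state that is not low, (b) shows that it is absorbed within $w$ steps with probability at most

$$wdb/(2\kappa h)=O(G^{-28}).$$

By Step 1, $\Pr(t_1=r+w\mid\mathcal F_r)=O(G^{-28})$.

If $h$ is open at time $0$, then $\psi_0(o)=1\ge G^8h$. So $o$ is not low, and $\Pr(t_1\le w)=O(G^{-28})$ as well. Summing over $r\le n_*$ and using Step 3, the probability that $h$ is open at $t_1$ is $O(1/G)$. When it is not open,

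$$J_{t_1}(o)^2\le H_{t_1}\le eG^{50}b.\tag{19}$$

*Step 6: comparing $b$ with $\alpha$.* Let $\Gamma(x,z)$ be the expected number of visits of the original chain to $z$ before $\tau$, starting from $x$. Write $p_{zR}=\sum_{y\in R}p_{zy}$. By reversibility,

$$\alpha=\sum_z\Gamma(o,z)p_{zR}=\sum_zm(z)p_{zR}\Gamma(z,o).$$

Since $\Gamma(z,o)\le\Gamma(o,o)\le E_o\tau\le\gamma^{-1}\log M\le G^2$, we get $\alpha\le G^3b$.

Let $D$ consist of $o$ and the interior states with a transition into $A$. By assumption 4, $\Gamma(z,o)\ge G^{-1}P_z(\text{hit }D\text{ before }R)$. The sum

$$\sum_zm(z)p_{zR}\,P_z(\text{hit }D\text{ before }R)$$

is the effective conductance between $D$ and $R$ for the conductances $m(x)p_{xy}$. By assumption 3, there is a path from $o$ to $R$ with at most $d$ edges, each of conductance at least $\kappa b/G$. The sum is therefore at least $b/G^3$, and $\alpha\ge G^{-4}b$.

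Combining these two bounds with (18) and (19) gives (15). □

## 4 Discussion and Extensions

1. **The step-size threshold:** For $\kappa<1/2$, the bound $\kappa/(1+\kappa)$ in Lemma 1 cannot be raised. Take $I=\{o,y\}$ and a single rare state, with $p_{oy}=\theta<1/2$, $p_{oR}=1-\theta$, $p_{yA}=\eta$ and $p_{yR}=1-\eta$. Then $\kappa=\theta(1-\eta)$. Let the stored form follow $o\to y\to R$ and then $o\to y$. The last transition has $\rho=1-a\eta$ and leaves the edge $(o,R)$ with ratio $Z/s$. By the identity in (4), this exceeds one if $\theta(1-a)<a(1-a^2\eta)$. For fixed $\kappa$ and $a>\kappa/(1+\kappa)$, that happens when $\eta$ is small.

   The user need not know $\kappa$, however. At transition $n$, use the step-size $\min\{a,q/(1+q)\}$ with $q=q_n(x_n,y_n)$. The identity in (4) still gives $Z\le s$, so Lemma 1 holds. The proofs of (5)–(7) and of Theorem 2 then apply with $a$ replaced by $\min\{a,\kappa/2\}$.

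2. **Which states must be examined:** ABJ argue that learning the zero variance measure requires estimating the value function everywhere. For drawing $K$ paths from that measure, we can say exactly what is required.

   An *exact sampler* is a randomized algorithm that is given $o$ and $\kappa_0>0$, and learns about the chain only by reading rows of $P$. A row also shows which successors lie in $A$ or $R$. For every chain with $\kappa\ge\kappa_0$, it must stop a.s. and return $K$ independent paths with the conditional law. Put
   $$\alpha_x=P_o(\text{hit }R\text{ before }A\cup\{x\}),\qquad \pi_K(x)=1-\Big(\frac{\alpha_x}{\alpha_x+\nu(x)}\Big)^K\le\frac{K\nu(x)}\alpha .$$
   *Restarted ASA* performs the same updates as before, but abandons its cycle and returns to $o$ whenever a coin shows tails. It stops after $K$ accepted cycles.

   **Theorem 4** Every exact sampler reads row $x\in I$ with probability at least $\pi_K(x)$. Restarted ASA with $a\le\kappa_0/(1+\kappa_0)$ is an exact sampler that attains this bound for all $x$ simultaneously. Its expected number of transitions is at most
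   $$\frac{\log(eM/\alpha)}\gamma\Big(K+\frac1a\sum_{x\in I}\pi_K(x)\log\frac1{J^*(x)}\Big).$$

   **Proof** The lower bound is an indistinguishability argument of the kind Dechter and Pearl (1985) use for A* search. Replace row $x$ by a sure jump to a new rare state, and discard any states that become unreachable. This does not decrease $\kappa$. Runs that never read row $x$ have the same probabilities under both chains. Their outputs must be possible under both, and so avoid $x$. In the modified chain, $K$ conditioned paths all avoid $x$ with probability $1-\pi_K(x)$. This proves the first claim.

   Lemma 1 and (13) remain valid with restarts, so accepted cycles are independent exact samples. By (13), a cycle lasts more than $j$ transitions with conditional probability at most
   $$P_o(\tau>j)/\alpha\le Me^{-\gamma(j+1)}/\alpha.$$
   Its conditional mean length is therefore at most $\gamma^{-1}\log(eM/\alpha)$.

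   Row $x$ is needed only once a cycle reaches $x$ without a tail, and until then $J(x)=1$. By (13), each cycle up to that point reaches $x$ with probability $\nu(x)/J(o)$, and is accepted while avoiding $x$ with probability $\alpha_x/J(o)$. So the next acceptance comes first with probability $\alpha_x/(\alpha_x+\nu(x))$. Hence row $x$ is read with probability $\pi_K(x)$.

   Finally, the expected number of abandoned cycles is
   $$E\sum_n(1-\rho_n)\le \frac1aE\sum_n(-\log s_n)\le \frac1a\sum_x\pi_K(x)\log\frac1{J^*(x)},$$
   because unread states keep the value one. Adding the $K$ accepted cycles and multiplying by the bound on the mean length completes the proof. □

   Crude simulation also attains $\pi_K$, but it generates $K/\alpha$ paths on average.

3. **Scope:** The bounds are useful when $1/\kappa$ and $1/\gamma$ are moderate. This can fail if transitions cannot be undone, or if the chain has a second deep well. The experiments of ABJ use the stored form with initial value $0.1$ and mostly $a=0.5$, which our hypotheses do not cover. Also, their displayed update can be read as carrying unnormalized weights from one visit to the next. We do not treat that reading.

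## 5 Queueing Examples

### 5.1 Overflow in Jackson networks

Consider a stable open Jackson network with $k$ single-server stations. We assume that every station can be reached from outside and that every customer eventually leaves. Take its jump chain, with $A$ the empty state, $R$ the states of total population $N\ge3$, and $o$ a state with one customer. Let $\sigma_\epsilon=\min\{n:\varepsilon_n\le\epsilon\}$.

**Theorem 5** There are constants $a_0,c,C>0$, depending only on the network, such that for all large $N$, all $0<\epsilon\le1/2$ and all $0<a\le a_0$,

$$\sigma_\epsilon\ge\frac{cN^{k+1}}a\ \text{ on every path},\qquad E\sigma_\epsilon\le\frac{CN^{k+1}}{a\epsilon}.$$

For the low-memory form one may take $a_0=1/2$.

**Proof** All positive transition probabilities are at least some $\eta>0$ that is independent of $N$. A new customer can be brought to any given station in at most $k$ transitions, which we call an *insertion*. A customer can be taken from any occupied station to the exit in at most $k$ transitions, which we call a *removal*.

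An arrival is undone by a removal, and a departure by an insertion. A transfer is undone by an insertion followed by a removal, unless $R$ is hit on the way. For an edge within $I$, none of these paths empties the network. Hence $\kappa\ge\eta^{2k+1}$, and we may take $a_0=\eta^{2k+1}/2$.

A state $x\in I$ with population $|x|$ can be reached from $o$ within $I$ by one insertion, one removal and $|x|-1$ further insertions. Thus $\nu(x)\ge\eta^{k(|x|+1)}$. Successive arrivals give $J^*\ge\eta^N$. Since $d\le N^k$, both $\Lambda$ and $d\log(1/\alpha)$ are $O(N^{k+1})$.

The generator $\mathcal L$ of a stable Jackson network admits a function $h\ge1$ with $\mathcal Lh\le-\theta h$ outside a finite set, for some $\theta>0$ (Fayolle et al. 1993; Ignatiouk-Robert and Tibi 2012, Corollary 2.1). The jump rates are bounded, so the irreducible jump chain satisfies a geometric drift condition. The number of jumps needed to empty the network from $o$ therefore has a finite exponential moment (Meyn and Tweedie 1993, Chapter 15). This number dominates $\tau$. So we can fix $\gamma$ and bound $M$ independently of $N$.

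Since $\epsilon\sigma_\epsilon\le\sum_n\varepsilon_n$, the upper bound follows from (7).

For the lower bound, reaching $R$ takes at least $N-1$ jumps, so $\alpha\le Me^{-\gamma(N-1)}$. At time $\sigma_\epsilon$ the estimate is at most $2\alpha$. For a small $c'>0$ and large $N$, every state $x\in I$ with $|x|\le c'N$ has $\log(\nu(x)/(2\alpha))\ge\gamma N/2$. There are $\Omega(N^k)$ such states, and (8) completes the proof. □

ABJ also compare their algorithm with value iteration. Started from the constant one, value iteration has error $P_o(\tau>j)\le Me^{-\gamma j}$ at $o$ after $j$ sweeps. It thus reaches a fixed relative accuracy with $O(N^{k+1})$ operations. In the setting of Theorem 5, ASA with a fixed step-size matches this order and cannot improve on it.

### 5.2 The first overflow in a single queue

For the M/M/1 queue with load $\varrho<1$, we have $m(x)=\varrho^{x-1}$ and $\Lambda=O(N^2)$. The assumptions of Theorem 3 hold with $G=N^3$ for large $N$. So for the low-memory form with the corresponding step-size, with probability tending to one and uniformly in $x$,

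$$\log J_{t_1}(x)=\tfrac12(N-x)\log\varrho+O(\log N),\qquad\text{whereas}\qquad\log J^*(x)=(N-x)\log\varrho+O(1).$$

When the first overflow occurs, the algorithm has learned half of the exponent at every state. The profile $\varrho^{-x/2}$ corresponds to the change of measure that makes the queue critically loaded. The true profile $\varrho^{-x}$ corresponds to interchanging the arrival and service rates.

## 6 Conclusion

Started from the constant one with an admissible step-size, the ASA algorithm keeps a valid rejection envelope at every transition. This gives finite-time error bounds, exact conditional samples and the exact order of the work on Jackson networks. Two questions remain open here. One is whether the stored form has the same cold-start complexity at larger fixed step-sizes, where the envelope can fail. The other is what replaces the square-root profile of Theorem 3 for the stored form and for non-reversible chains.
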